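# A Short Proof of the Asymptotic Risk Formula for Bayesian Prediction When Data and Target Have Different Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komaki (2015) showed that, when the data and the target variable follow different models with a common parameter, the asymptotic Kullback–Leibler risk difference between Bayesian predictive densities is governed by the Laplacian of the predictive metric. A short self-contained proof is given. An exact identity reduces the problem to a normal approximation of the posterior, and the Laplacian then arises from the product rule. No expansion of the individual risks, maximum likelihood estimator, or connection coefficient is needed. All remainders are bounded under explicit regularity conditions, which allow improper priors and noncompact parameter spaces.

## 1 Introduction

Let $x^N=(x(1),\dots,x(N))$ be a random sample from a density $p(x\mid\theta)$, where $\theta$ is an unknown point of a connected open set $\Theta\subset\mathbb R^d$. We wish to predict an independent variable $y$, whose density $\tilde p(y\mid\theta)$ has the same parameter but may belong to another model. A prior density $\pi$, proper or not, yields the Bayesian predictive density and its Kullback–Leibler risk
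$$
\tilde p_\pi(y\mid x^N):=\frac{\int \tilde p(y\mid t)\,p(x^N\mid t)\,\pi(t)\,dt}{\int p(x^N\mid t)\,\pi(t)\,dt},
\qquad
R_N(\pi):=\mathrm E_\theta\log\frac{\tilde p(y\mid\theta)}{\tilde p_\pi(y\mid x^N)} .
$$

In the conventional setting $\tilde p=p$, the risk was expanded to order $N^{-2}$ by Komaki (1996), Hartigan (1998), and Aslan (2006). The part that depends on the prior can be written with an elliptic operator in divergence form, see Sweeting et al. (2006) and Hartigan (2010). Komaki (2006) expressed it by the Laplacian of the Fisher–Rao metric and obtained priors improving on the Jeffreys prior. Watanabe (2015) compared two priors through their ratio and related the result to cross validation.

For $\tilde p\ne p$, normal regression was treated by Kobayashi and Komaki (2008) and George and Xu (2008). The general result is due to Komaki (2015). He introduced the predictive metric, with volume element $\pi_{\mathrm P}$ and Laplacian $\mathring\Delta$, and showed that
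$$
N^2\{R_N(\pi)-R_N(\pi_{\mathrm P})\}=2\,\frac{\mathring\Delta(\pi/\pi_{\mathrm P})^{1/2}}{(\pi/\pi_{\mathrm P})^{1/2}}+\mathrm o(1). \tag{1}
$$
His proof starts from an eleven-term expansion of the risk. That expansion comes from long calculations, given in outline, which rest on Fushiki et al. (2004). The terms involving the prior are then converted into (1) by means of the dual connections of the two models.

In the present paper, (1) is proved directly, using none of these results. For two priors $\pi$ and $\pi'$, put
$$
\delta:=\frac{\tilde p_\pi(y\mid x^N)}{\tilde p_{\pi'}(y\mid x^N)}-1,\qquad
\gamma:=\frac{\tilde p_{\pi'}(y\mid x^N)}{\tilde p(y\mid\theta)}-1 .
$$
When the three densities have a common support, $\mathrm E_\theta\{\delta(1+\gamma)\}=0$, because both predictive densities integrate to one. Adding this to $-\mathrm E_\theta\log(1+\delta)$ gives the exact identity
$$
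R_N(\pi)-R_N(\pi')=\mathrm E_\theta\{\delta-\log(1+\delta)+\delta\gamma\}. \tag{2}
$$
Since $\delta$ has order $N^{-1}$ and $\gamma$ has order $N^{-1/2}$, two terms of each are enough. In suitable coordinates the posterior is normal to the accuracy required, so these terms can be read from its mean and covariance. The expectation of $\delta\gamma$ then has two terms, which the product rule combines into a divergence.

The auxiliary tools are classical. Removing the cubic term of the log-likelihood by reparametrization goes back to Anscombe (1964), see also Kass (1984) and Kass and Slate (1994). The approximation of posterior moments is an elementary case of Laplace's method, as in Tierney et al. (1989). The tails are removed by the testing argument of Schwartz (1965), see also van der Vaart (1998, Chapter 10).

Section 2 states the regularity conditions and the risk difference for an arbitrary pair of priors. Section 3 specializes it to (1). Section 4 checks the conditions in three examples. The theorems are proved in the Appendix.

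## 2 An expansion of the risk difference

We begin with notation. The true value $\theta$ is fixed, $t$ is a variable point of $\Theta$, and $\partial_i:=\partial/\partial t^i$. Repeated indices are summed from $1$ to $d$. We write $\mathrm E$ and $\mathrm P$ for $\mathrm E_\theta$ and $\mathrm P_\theta$. With $\ell:=\log p(x\mid t)$ and $\tilde\ell:=\log\tilde p(y\mid t)$, define
$$
g_{ij}:=\mathrm E_t(\partial_i\ell\,\partial_j\ell),\qquad
\tilde g_{ij}:=\mathrm E_t(\partial_i\tilde\ell\,\partial_j\tilde\ell),\qquad
\mathring g^{ij}:=g^{ik}\,\tilde g_{kl}\,g^{lj},
$$
where $(g^{ij})$ is the inverse of $g=(g_{ij})$.

Komaki (2015) leaves the regularity conditions implicit. We use the following two for the models.

**(C1)** For $t$ in a neighborhood $U$ of $\theta$, the sets where $p(\cdot\mid t)$ and $\tilde p(\cdot\mid t)$ are positive do not depend on $t$, and $\ell$ and $\tilde\ell$ are $C^4$ in $t$. Their derivatives of orders one to four are bounded on $U$ by $M(x)$ and $\tilde M(y)$, respectively, where $\sup_{t\in U}\mathrm E_t(M^k+\tilde M^k)<\infty$ for every $k\ge1$. The matrix $g(\theta)$ is positive definite.

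**(C2)** For every neighborhood $V$ of $\theta$, some event $A$ determined by finitely many observations $x(i)$ satisfies $\mathrm P(A)>\sup_{t\notin V}\mathrm P_t(A)$.

Each prior is required to satisfy the following condition.

**(C3)** The density $\pi$ is positive and $C^2$ near $\theta$. For some $n\ge0$, all moments of $\log(1+J)$ under $\mathrm P$ are finite, where
$$
J:=\int\frac{p(x^n\mid t)}{p(x^n\mid\theta)}\,\pi(t)\,dt .
$$

The smoothness and moment requirements are of the type used in the conventional setting, see Aslan (2006, Appendix). Condition (C2) is the usual testing condition for the Bernstein–von Mises theorem. The second part of (C3) holds with $n=0$ for every proper prior. Improper priors are considered in Section 4.

**Theorem 1.** Assume (C1) and (C2), and let $\pi$ and $\pi'$ satisfy (C3). Put $h:=\log(\pi/\pi')$ near $\theta$. Then both risks are finite for large $N$, and
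$$
N^2\{R_N(\pi)-R_N(\pi')\}
=\frac1{\pi'}\,\partial_i\bigl(\pi'\,\mathring g^{ij}\,\partial_jh\bigr)
+\frac12\,\mathring g^{ij}\,\partial_ih\,\partial_jh+\mathrm o(1), \tag{3}
$$
where the right-hand side is evaluated at $\theta$.

See the Appendix for the proof. The matrix $\tilde g$ may be singular in this theorem.

## 3 Prior comparison based on the predictive metric

Assume in this section that $\tilde g$ is positive definite. The inverse of $(\mathring g^{ij})$ is then $g\tilde g^{-1}g$, which is Komaki's predictive metric. Its volume density and Laplacian are
$$
\pi_{\mathrm P}:=|g|\,|\tilde g|^{-1/2},\qquad
\mathring\Delta f:=\frac1{\pi_{\mathrm P}}\,\partial_i\bigl(\pi_{\mathrm P}\,\mathring g^{ij}\,\partial_jf\bigr), \tag{4}
$$
where $|g|$ and $|\tilde g|$ are determinants. The choice $\pi'=\pi_{\mathrm P}$ in Theorem 1 gives the main result.

**Theorem 2** (Komaki, 2015, Theorem 2). Assume (C1) and (C2), and let $\pi$ and $\pi_{\mathrm P}$ satisfy (C3). With $f:=\pi/\pi_{\mathrm P}$,
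$$
N^2\{R_N(\pi)-R_N(\pi_{\mathrm P})\}
=\frac{\mathring\Delta f}{f}-\frac12\,\mathring g^{ij}\,\frac{\partial_if\,\partial_jf}{f^2}+\mathrm o(1)
=2\,\frac{\mathring\Delta f^{1/2}}{f^{1/2}}+\mathrm o(1). \tag{5}
$$

The deduction is at the end of the Appendix. We say that $\pi$ asymptotically dominates $\pi_{\mathrm P}$ if the limit in (5) is nonpositive for all $\theta$ and negative for some $\theta$.

**Corollary 1** (Komaki, 2015, Corollary 1). Let $\varphi$ be a positive $C^2$ function with $\mathring\Delta\varphi\le0$, and let $\pi=\varphi^{2c}\pi_{\mathrm P}$. Suppose that the conditions of Theorem 2 hold at every $\theta$. Then $\pi$ asymptotically dominates $\pi_{\mathrm P}$ if $c=1$ and $\mathring\Delta\varphi<0$ somewhere, or if $0<c<1$ and $\varphi$ is not constant.

*Proof.* The limit in (5) equals
$$
2c\,\bigl\{\mathring\Delta\varphi/\varphi-(1-c)\,\mathring g^{ij}\,\partial_i\varphi\,\partial_j\varphi/\varphi^2\bigr\}.
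$$
Both terms are nonpositive, and in each case one of them is negative somewhere. ∎

## 4 Examples

We return to the three examples of Komaki (2015) and show that the improper priors used there satisfy our conditions.

**Example 1. Normal models**

Let $x\sim\mathrm N_d(t,\Omega)$ and $y\sim\mathrm N_d(t,\tilde\Omega)$ with known covariance matrices. Condition (C1) is clear, and the sample mean gives (C2). The predictive metric is constant, so $\pi_{\mathrm P}$ is uniform.

Suppose that
$$
\int(1+|t|)^{-k}\,\pi(t)\,dt<\infty\quad\text{for some integer }k\ge0. \tag{6}
$$
Since $(1+|t|)^k\,p(x\mid t)\le C(1+|x|)^k$ and $\log p(x\mid\theta)$ has all moments, the second part of (C3) holds with $n=1$. This covers the uniform prior and, for $\theta\neq0$, the Stein-type prior $(t^\top g\tilde g^{-1}g\,t)^{1-d/2}$.

**Example 2. Location-scale models**

Let the two densities be $\sigma^{-1}\phi((x-\mu)/\sigma)$ and $\sigma^{-1}\tilde\phi((y-\mu)/\sigma)$. For definiteness, let each of $\phi$ and $\tilde\phi$ be normal, logistic, or Student with at least one degree of freedom. Direct differentiation gives (C1). The probabilities of $\{x\le0\}$ and $\{x\le1\}$ determine $(\mu,\sigma)$ continuously and are estimated uniformly by frequencies, which gives (C2).

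Every prior in Komaki's example is bounded by $C\sigma^{-a}$ for some $a\in\{1,2,3\}$. Take $n=4$, and let $\tau$ be the smallest distance between two of the four observations. For any $\mu$, at least three of them are at distance $\tau/2$ or more from $\mu$. Apply $\phi(z)\le C/(1+z^2)$ to those three factors and integrate the remaining factor over $\mu$. The marginal density of $x^4$ is then at most
$$
C\int_0^\infty\frac{\sigma^{3-a}}{(\sigma^2+\tau^2)^3}\,d\sigma=C'\tau^{-2-a}.
$$
Both $\log\tau$ and $\log p(x\mid\theta)$ have all moments, so (C3) holds.

Here $\pi_{\mathrm P}\propto\sigma^{-2}$, and the information matrices are diagonal with $g_{\sigma\sigma}=b/\sigma^2$ and $\tilde g_{\sigma\sigma}=\tilde b/\sigma^2$ for constants $b$ and $\tilde b$. For the right invariant prior $\sigma^{-1}$, formula (3) with $h=\log\sigma$ gives Komaki's value $-\tilde b/(2b^2)$.

**Example 3. Poisson models**

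Let the components of $x$ and $y$ be independent Poisson variables with means $t^i$ and $s_it^i$ (no summation), where the $s_i>0$ are known. Condition (C1) is clear, and the frequencies of zero counts give (C2). The bounds used in Example 1 hold here too, so (6) again suffices for the second part of (C3).

In the coordinates $\zeta^i=2(t^i/s_i)^{1/2}$ the predictive metric is Euclidean. The prior $\pi_{\mathrm P}$ becomes $d\zeta$ and Komaki's shrinkage prior becomes $|\zeta|^{2-d}d\zeta$, and both satisfy (6). Since $|\zeta|^{2-d}$ is harmonic, the limit in (5) is $-(d-2)^2/(2|\zeta|^2)$.

## Appendix. Proofs of Theorems 1 and 2

Throughout, $N$ is large, $\epsilon:=N^{-1/2}$, and $\omega:=N^{1/4}$. The letters $c$ and $C$ denote positive constants that may change from line to line. A sequence is called *negligible* if it is $\mathrm O(N^{-k})$ for every $k$.

### Coordinates and localization

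If $F$ is a polynomial in the derivatives of $\ell$ of orders one to three, then
$$
\partial_k\,\mathrm E_tF=\mathrm E_t(\partial_kF+F\,\partial_k\ell). \tag{7}
$$
Indeed, the right-hand side is continuous in $t$ by Scheffé's lemma and the moment bounds in (C1), and Fubini's theorem gives (7) in integrated form. The same holds for $\tilde\ell$. In particular, $\mathrm E_t\partial_i\ell=0$ and $g_{ij}=-\mathrm E_t\partial_i\partial_j\ell$.

Both sides of (3) are independent of the coordinates, the first term on the right being the divergence of a vector field with respect to the measure $\pi'dt$. We choose coordinates near $\theta$ such that
$$
\theta=0,\qquad g(0)=I,\qquad \mathrm E\,\partial_i\partial_j\partial_k\ell(0)=0. \tag{8}
$$
To do so, take affine coordinates $s$ with the first two properties, and let $K_{ijk}$ be the expected third derivatives in these coordinates. Substitute $s^i=t^i+\frac16K_{ijk}t^jt^k$. By the chain rule, the expected third derivatives become $K_{ijk}-3\cdot\frac13K_{ijk}=0$. The conditions are preserved when $U$ is replaced by a small ball in the new coordinates. Integrals over $\Theta$ are understood as integrals against the prior measure.

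Put
$$
L(t):=\log\frac{p(x^N\mid t)}{p(x^N\mid0)},\qquad
\rho(t):=\frac{\tilde p(y\mid t)}{\tilde p(y\mid0)},
$$
$$
S:=\epsilon\nabla L(0),\qquad W:=\epsilon\{\nabla^2L(0)+NI\},\qquad T:=\epsilon\nabla^3L(0).
$$
Then $\mathrm E\rho(t)\le1$ for all $t$, with equality on $U$. By (8), each of $S$, $W$, and $T$ is a normalized sum of independent centered variables. By (7) and (8), we have $\partial_kg^{ij}=-\partial_kg_{ij}=\mathrm E(\partial_i\partial_j\ell\,\partial_k\ell)$ at $0$. Hence
$$
\mathrm ES=0,\qquad \mathrm E(SS^\top)=I,\qquad \mathrm E(W_{ij}S_k)=\partial_kg^{ij}(0). \tag{9}
$$
These are the only moments of the data whose values we need.

Let $\bar M$ be the average of the $M(x(i))$, and define
$$
Z:=1+|S|+|W|+|T|+\tilde M(y),\qquad
G:=\{Z\le\omega,\ \bar M\le\mathrm EM+1\},\qquad
B:=\{t:|t|\le8\epsilon\omega\}.
$$
Every moment of $Z$ and of $\sqrt N(\bar M-\mathrm EM)$ is bounded in $N$, so $\mathrm P(G^c)$ is negligible. On $G$, Taylor's formula gives, for $t=\epsilon u\in U$,
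$$
L(\epsilon u)=S^\top u-\tfrac12u^\top(I-\epsilon W)u+r,\qquad
|r|\le C\epsilon^2(Z|u|^3+|u|^4). \tag{10}
$$

The following lemma allows us to restrict the priors to the shrinking ball $B$.

**Lemma A1.** Under (C1)–(C3), $R_N(\pi)$ is finite for large $N$, and $R_N(\pi)-R_N(\pi1_B)$ is negligible.

*Proof.* Put $Q(\Gamma):=\int_\Gamma e^L\rho\,\pi\,dt$ and $X:=\log\{Q(\Theta)/Q(B)\}\ge0$. Define $X_0$ in the same way with $\rho$ replaced by $1$. The risk $R_N(\pi1_B)$ is finite because $|\log\rho|\le C\tilde M$ on $B$, and the logarithmic losses of $\pi$ and $\pi1_B$ differ by $X_0-X$. We show that $\mathrm EX$ is negligible. The same argument applies to $X_0$.

Integration over $|t|\le1/N$ gives
$$
Q(B)\ge cN^{-d}e^{-C(\bar M+\tilde M)}. \tag{11}
$$
Conditioning on $x^n$ gives $\mathrm E\{Q(\Theta)/J\}\le1$. Together with (11) and (C3), this shows that $\mathrm EX^2=\mathrm O(\log^2N)$. By the Cauchy–Schwarz inequality, events of negligible probability may therefore be discarded.

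By (10), there is a fixed small ball $V$ about $0$ such that, on $G$, we have $L\le-|u|^2/4\le-16\omega^2$ throughout $V\setminus B$. Thus $\mathrm E\{1_G\,Q(V\setminus B)\}\le Ce^{-16\omega^2}$.

Take the event $A$ given by (C2) for this $V$, and split $x(n+1),\dots,x(N)$ into blocks of the length that $A$ requires. Let $A_N$ be the event that the frequency of $A$ among the blocks exceeds the midpoint of the two numbers in (C2). By Hoeffding's inequality, $\mathrm P(A_N^c)$ and $\sup_{t\notin V}\mathrm P_t(A_N)$ are at most $e^{-cN}$. Conditioning on $x^n$ now gives $\mathrm E\{1_{A_N}Q(V^c)/J\}\le e^{-cN}$.

By Markov's inequality and (C3), outside an event of negligible probability, $G$ occurs and
$$
Q(B^c)\le(1+J)\,e^{-\omega^2}\le e^{\omega-\omega^2}.
$$
There, (11) gives $X\le Q(B^c)/Q(B)\le e^{C\omega-\omega^2}$, which is negligible. ∎

### Proof of Theorem 1

By Lemma A1, we may restrict both priors to $B$. Write $\langle\cdot\rangle$ for the posterior mean given $x^N$ under $\pi'1_B$, and put $f:=e^h$. The quantities in (2) become
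$$
\delta=\frac{\langle f\rho\rangle}{\langle f\rangle\langle\rho\rangle}-1,\qquad
\gamma=\langle\rho\rangle-1 .
$$
Since $1+\delta$ is a ratio of two averages of $f$ over $B$, we have $|\delta|\le1/2$ for all samples when $N$ is large. Since $\mathrm E\rho(t)=1$ on $B$, the variable $\delta(1+\gamma)=\langle f\rho\rangle/\langle f\rangle-\langle\rho\rangle$ has mean zero given $x^N$. Thus (2) holds.

*Step 1: the posterior is nearly normal.* Write $\mathrm O^*(\epsilon^j)$ for a quantity that is bounded, on $G$ and for $\epsilon u\in B$, by $c_N\epsilon^j(Z+|u|)^C$, where $c_N$ is nonrandom and bounded. Write $\mathrm o^*(\epsilon^j)$ if $c_N\to0$.

Let $\lambda:=\nabla\log\pi'(0)$. By (10), the posterior density of $u$ on $|u|\le8\omega$ is proportional to
$$
\exp\bigl\{(S+\epsilon\lambda)^\top u-\tfrac12u^\top(I-\epsilon W)u+\mathrm O^*(\epsilon^2)\bigr\}.
$$
The remainder in the exponent is also bounded by a constant, because $\epsilon^2\omega^4=1$. Without it we obtain the normal law with covariance and mean
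$$
\begin{aligned}
\Sigma&:=(I-\epsilon W)^{-1}=I+\epsilon W+\mathrm O^*(\epsilon^2),\\
m&:=\Sigma(S+\epsilon\lambda)=S+\epsilon(WS+\lambda)+\mathrm O^*(\epsilon^2).
\end{aligned} \tag{12}
$$
On $G$ we have $\Sigma\le2I$ and $|m|\le2Z\le2\omega$, so the region $|u|>8\omega$ contributes $\mathrm O(e^{-\omega})$ to each moment of this law. Hence the posterior density is $1+\mathrm O^*(\epsilon^2)$ times the normal density on $|u|\le8\omega$. It follows that $\langle\cdot\rangle$ preserves the symbols $\mathrm O^*$ and $\mathrm o^*$, and that $v:=u-m$ satisfies
$$
\langle v\rangle=\mathrm O^*(\epsilon^2),\qquad
\langle vv^\top\rangle=\Sigma+\mathrm O^*(\epsilon^2),\qquad
\langle v_iv_jv_k\rangle=\mathrm O^*(\epsilon^2). \tag{13}
$$

*Step 2: two terms of $\delta$ and $\gamma$.* Let $F$ be $f$ or $\rho$, and put $\hat t:=\epsilon m$. On $G$, we have $\hat t\in B$, and $F$ lies between two positive constants on $B$, since $|\log\rho|\le C\tilde M|t|\le C$. The Hessian of $f$ is continuous, and the derivatives of $\rho$ up to order three are $\mathrm O^*(1)$. Therefore
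$$
F(t)=F(\hat t)+\epsilon\,v^\top\nabla F(\hat t)+\tfrac12\epsilon^2\,v^\top\nabla^2F(0)\,v+\mathrm o^*(\epsilon^2).
$$
Taking means and covariances with (13), we get
$$
\begin{aligned}
\langle F\rangle&=F(\hat t)+\tfrac12\epsilon^2\,\partial_i\partial_iF(0)+\mathrm o^*(\epsilon^2),\\
\langle f\rho\rangle-\langle f\rangle\langle\rho\rangle&=\epsilon^2\,\nabla f(\hat t)^\top\Sigma\,\nabla\rho(\hat t)+\mathrm o^*(\epsilon^3).
\end{aligned} \tag{14}
$$
Division by $\langle f\rangle\langle\rho\rangle=f(\hat t)\rho(\hat t)+\mathrm O^*(\epsilon^2)$ gives
$$
\delta=\epsilon^2\,\nabla h(\hat t)^\top\Sigma\,\nabla\tilde\ell(\hat t)+\mathrm o^*(\epsilon^3).
$$
Define the function $\psi(t):=g^{ij}(t)\,\partial_ih(t)\,\partial_j\tilde\ell(t)$. Insert (12) into the last display and into the first line of (14) with $F=\rho$, where $\rho(0)=1$. With all functions and derivatives evaluated at $0$, the result is
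$$
\delta=\epsilon^2\psi+\epsilon^3\xi+\mathrm o^*(\epsilon^3),\qquad
\gamma=\epsilon\,S_k\partial_k\rho+\epsilon^2\beta+\mathrm o^*(\epsilon^2), \tag{15}
$$
where
$$
\begin{aligned}
\xi&:=W_{ij}\,\partial_ih\,\partial_j\tilde\ell+S_j\,\partial_j(\partial_ih\,\partial_i\tilde\ell),\\
\beta&:=(W_{ij}S_j+\lambda_i)\,\partial_i\rho+\tfrac12S_iS_j\,\partial_i\partial_j\rho+\tfrac12\partial_i\partial_i\rho .
\end{aligned}
$$

*Step 3: expectation.* Since $\delta-\log(1+\delta)=\delta^2/2+\mathrm O(|\delta|^3)$, by (15) the integrand of (2) equals
$$
\epsilon^3\,\psi\,S_k\partial_k\rho+\epsilon^4\bigl(\tfrac12\psi^2+\xi\,S_k\partial_k\rho+\psi\beta\bigr)+\mathrm o^*(\epsilon^4) \tag{16}
$$
on $G$. The remainder contributes $\mathrm o(N^{-2})$ to the expectation, because the moments of $Z$ are bounded.

The event $G^c$ contributes negligibly, both for the explicit terms of (16) and for the integrand of (2). The explicit terms have bounded second moments. The integrand is at most $1+\langle\rho\rangle$ in absolute value. Moreover, $G^c\subset H\cup\{\tilde M>\omega/2\}$ for an event $H$ of negligible probability determined by $x^N$, so that
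$$
\mathrm E\bigl(\langle\rho\rangle1_{G^c}\bigr)\le\mathrm P(H)+\sup_{t\in U}\mathrm P_t(\tilde M>\omega/2),
$$
which is negligible by (C1).

It remains to average the explicit terms of (16). We first hold $y$ fixed. By (9), the term of order $\epsilon^3$ has mean zero, and
$$
\begin{aligned}
\mathrm E(\xi S_k\mid y)&=(\partial_kg^{ij})\,\partial_ih\,\partial_j\tilde\ell+\partial_k(\partial_ih\,\partial_i\tilde\ell)=\partial_k\psi,\\
\mathrm E(\beta\mid y)&=(\partial_jg^{ij}+\lambda_i)\,\partial_i\rho+\partial_i\partial_i\rho=\frac1{\pi'}\,\partial_i(\pi'g^{ij}\partial_j\rho).
\end{aligned}
$$
The product rule combines these into
$$
\mathrm E(\xi\,S_k\partial_k\rho+\psi\beta\mid y)=\frac1{\pi'}\,\partial_i\bigl(\pi'g^{ij}\,\psi\,\partial_j\rho\bigr). \tag{17}
$$
Now we average over $y$. For every $t$ near $0$,
$$
\mathrm E\{\psi(t)\,\partial_j\rho(t)\}=\mathrm E_t(\psi\,\partial_j\tilde\ell)=\tilde g_{jk}\,g^{kl}\,\partial_lh ,
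$$
and (7) for $\tilde\ell$ allows us to interchange $\mathrm E$ and $\partial_i$. Hence the mean of (17) is $\partial_i(\pi'\mathring g^{ij}\partial_jh)/\pi'$. Finally, $\mathrm E\psi^2=\mathring g^{ij}\partial_ih\,\partial_jh$ at $0$. This proves (3). ∎

### Proof of Theorem 2

Take $\pi'=\pi_{\mathrm P}$. By (4), the limit in (3) is $\mathring\Delta h+\frac12\mathring g^{ij}\partial_ih\,\partial_jh$. The chain rule gives
$$
e^{-ah}\,\mathring\Delta e^{ah}=a\,\mathring\Delta h+a^2\,\mathring g^{ij}\,\partial_ih\,\partial_jh ,
$$
and the cases $a=1$ and $a=1/2$ yield the two forms in (5). ∎
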